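# Exact Privacy Guarantees for Decentralized Learning via Causal Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix Factorization (MF) gives a common privacy analysis for many Decentralized Learning (DL) algorithms and trust models. The available guarantees allow gradients to depend on what the attacker has already seen. In DL, however, gradients are evaluated at local models that the attacker usually does not see. We extend MF accounting to this setting. When the gradient of the protected record may read hidden states, we determine the best dimension-free Gaussian privacy parameter exactly. It is the smallest sensitivity of a *causal* factorization of the workload, divided by the noise level, and a semidefinite program computes it. This contains the main theorem of Bellet et al. (2025) and adds a matching converse. We then let all gradients read hidden states. For algorithms with finite memory, clipping alone preserves the guarantee up to a term of second order in the inverse noise level, and this term is unavoidable. For gossip SGD, we obtain amplification by decentralization with no convexity, smoothness or continuity assumption on the gradients' dependence on the model.

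## 1 Introduction

In Decentralized Learning (DL), nodes train a model by taking local gradient steps and averaging with their neighbors. A curious node sees few of the messages, so noise added elsewhere in the network can mask the contribution of a record. Pairwise Network Differential Privacy (PNDP) measures this gain over Local Differential Privacy (LDP) (Cyffers et al., 2022).

Bellet et al. (2025) showed that the Matrix Factorization (MF) mechanism captures such gains in a unified way. They write the attacker's view as $AG+BZ$, with gradients $G$ and Gaussian noise $Z$. Their main result, Theorem 8, gives a Gaussian privacy guarantee when $A=BC$ and $A$ is in column-echelon form. Its proof reduces to continual release, so it covers gradients that depend on earlier *released* rows. Under PNDP, actual gradients also depend on unreleased rows. Koskela and Kulkarni (2025), who sharpened this accounting, note that their noise calibration for decentralized gradient descent is therefore not necessarily covered by the guarantee.

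Hidden dependence has two effects. First, the gradient of the protected record can read the noise that is meant to mask it and adapt to that noise. Second, other gradients can read a state influenced by the record and relay it to the attacker. We show that the first effect changes the sensitivity itself, while clipping makes the second one of lower order. Our contributions are the following:

(i) We characterize exactly the privacy of $AG+BZ$ when the protected gradient reads any nested family of linear observations, hidden or not (Theorem 5).

(ii) We show that the existing sensitivity is too small in this setting, already for gossip on three nodes, and by an unbounded factor in general (Section 4.1).

(iii) We prove a guarantee when every gradient is an arbitrary bounded function of recent hidden states. It covers banded correlated noise and time-varying graphs, and its correction term is optimal up to a constant for memory one (Theorem 9 and Proposition 10).

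(iv) For gossip SGD, we identify the worst-case privacy parameter to first order and give explicit amplification bounds for arbitrary clipped losses (Theorem 11).

## 2 Related work

**Matrix factorization and adaptivity.** Denisov et al. (2022) proved that Gaussian MF mechanisms for full-rank lower-triangular workloads remain private on adaptive streams. Choquette-Choo et al. (2023) treated repeated participation, and Bellet et al. (2025) allowed rectangular and rank-deficient workloads. Chan et al. (2026) also lift non-adaptive guarantees to inputs chosen from released feedback. Smith and Thakurta (2022) and Koskela et al. (2023) proved fully adaptive Gaussian composition, which underlies the upper bound in Theorem 5. In all these results, adaptivity is to the released transcript.

**Differentially private decentralized learning.** For gossip averaging, the sharpest accounting we know is that of Koskela and Kulkarni (2025). They bound the sensitivity of Bellet et al. through Toeplitz symbols and a semidefinite relaxation, and give conditions for reaching the rate of a trusted aggregator. Their contributions depend only on the data and the released view. Li et al. (2025) study random-walk communication and secret-based correlated noise.

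**Hidden states.** Amplification by iteration (Feldman et al., 2018) absorbs a displacement into later noise, and causal factorizations are a linear form of that idea. The technique needs contractive updates, or Hölder gradients on a bounded domain (Chien and Li, 2024). Asoodeh and Diaz (2023) treat non-convex losses using a bounded domain or weight decay. On the negative side, Annamalai (2024), Cebere et al. (2025) and Steinke et al. (2025) construct losses that carry the influence of a record to the last iterate of centralized SGD. This is the relay effect. Our converse sets all other gradients to zero. It is inspired by dirty-paper coding (Costa, 1983), in which interference known to the sender does not reduce capacity.

## 3 Background: Matrix Factorization with Partial Views

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the testing form of Gaussian Differential Privacy (GDP).

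**Definition 1** (GDP; Dong et al., 2022). A pair of laws $(\mathbb P,\mathbb P')$ is $\mu$-GDP if every event $E$ satisfies
$$\mathbb P(E)\le\Phi\big(\Phi^{-1}(\mathbb P'(E))+\mu\big).$$
A mechanism is $\mu$-GDP if this holds for its output laws on all neighboring datasets.

Taking complements shows that the definition is symmetric. A $\mu$-GDP pair is a post-processing of $(\mathcal N(\mu,1),\mathcal N(0,1))$ (Dong et al., 2022), so $\mathrm{KL}(\mathbb P\|\mathbb P')\le\mu^2/2$.

Let $G\in\mathbb R^{N\times d}$ stack the gradients, and let $Z\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,\nu^2)$ entries. Given $A=BC$, the attacker's view is
$$\mathcal O=AG+BZ=BX,\qquad X:=CG+Z .$$
We write $\mathcal R$ for the row space of $B$ and $P_V$ for the orthogonal projection onto a subspace $V$.

A participation pattern $\pi\subseteq\{1,\dots,N\}$ lists the rows in which the protected record is used. Let $\mathcal H_\pi$ be the set of $N\times d$ matrices whose rows have norm at most $1$ and vanish outside $\pi$. Define
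$$\operatorname{sens}_\pi(K):=\max_{H\in\mathcal H_\pi}\|KH\|_F .$$
This quantity is nondecreasing in $d$. For $d\ge|\pi|$ it no longer depends on $d$, and
$$\operatorname{sens}_\pi(K)^2=\max\{\operatorname{tr}(K_\pi MK_\pi^\top):M\succeq0,\ M_{ii}\le1\},\tag{1}$$
where $K_\pi$ keeps the columns in $\pi$. For a participation scheme $\Pi$, the guarantee of Bellet et al. (2025, Theorem 8) is
$$\mu=\max_{\pi\in\Pi}\operatorname{sens}_\pi(B^\dagger BC)/\nu .\tag{2}$$

## 4 Decentralized Learning with Hidden Adaptivity

We first show on a small network what (2) misses. We then describe in general what a gradient is allowed to read.

### 4.1 Warm-up: DP-D-SGD under PNDP

Consider decentralized SGD with independent noise (DP-D-SGD), gossip matrix $W$, step size $\eta$ and initialization $0$. After division by $-\eta$, the messages satisfy
$$x_t=Wx_{t-1}+G_t+Z_t,\qquad x_0=0.\tag{3}$$
Node $v$ evaluates its gradient at the local model $\theta=-\eta(Wx_{t-1})_v$.

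Take the path $u-o-a$, with weight $1/2$ on both edges and on self-loops at $u$ and $a$. Run three rounds with attacker $a$, and let node $u$ use the record once, in round 2. Here $C=I$, and $\mathcal R$ is spanned by the attacker's coordinates and
$$e_{1,o},\qquad \tfrac12e_{1,u}+e_{2,o},\qquad \tfrac14e_{1,u}+\tfrac12e_{2,u}+e_{3,o}.$$
Formula (2) gives $\nu^2\mu^2=\|P_{\mathcal R}e_{2,u}\|^2=5/26$.

The record's gradient, however, reads $X$ along $V=\operatorname{span}(e_{1,u}+e_{1,o})$, which is not contained in $\mathcal R$. Corollary 6 below shows that the correct value is $\|P_{\mathcal R+V}e_{2,u}\|^2=1/5>5/26$. The construction that approaches it as $d\to\infty$ gives the record the 1-Lipschitz loss $\min_j\theta_j$, and gives all other records the zero loss.

The gap can be arbitrarily large. Suppose that a node takes $T$ noisy local steps, uses the record in the last one, and sends only the result. Then $B=\mathbf 1^\top$ and $V=\operatorname{span}(e_1+\dots+e_{T-1})$. Formula (2) gives sensitivity $1/\sqrt T$, while the correct value is $1$.

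### 4.2 General Formulation

**Definition 2** (Information structure). An information structure is a sequence of subspaces $V_1\subseteq\dots\subseteq V_N$ of $\mathbb R^m$ such that $Ce_i\perp V_i$ for all $i$.

Gradient $i$ may read $P_{V_i}X$. By orthogonality and nesting, this quantity involves only gradients $j<i$. Its public part is $P_{V_i\cap\mathcal R}X$.

**Definition 3** (Neighboring rules). Neighboring rules for the pattern $\pi$ have the form
$$G'_i=g_i(P_{V_i\cap\mathcal R}X),\qquad G_i=g_i(P_{V_i\cap\mathcal R}X)+h_i(P_{V_i}X),$$
where each rule is evaluated on its own run. The maps $g_i,h_i$ are measurable, $\|h_i\|\le1$, and $h_i=0$ for $i\notin\pi$.

Thus $h_i$ is the gradient of the protected record, and $g_i$, which may be unbounded, collects the rest. Replacing one record by another is handled by comparing both datasets with the one that contains neither, and adding the two parameters. Section 6 lets $g_i$ read hidden states too.

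## 5 Exact Privacy Guarantees for Matrix Factorization

When $B$ has a kernel, $A$ has many factorizations through $B$. Formula (2) uses the one of least sensitivity. Under hidden adaptivity, only some factorizations are admissible.

**Definition 4** (Causal sensitivity). A factorization $A=BK$ is *causal* if $Ke_i\perp V_i$ for all $i$. The causal sensitivity is
$$s_\pi:=\min\{\operatorname{sens}_\pi(K): A=BK\text{ is causal}\},$$
with $\operatorname{sens}_\pi$ given by (1).

In words, each gradient must be masked by noise that it has not read. The choice $K=C$ is always causal. Our main theorem is proved in Appendix A.

**Theorem 5.** *Fix $A=BC$, an information structure, a pattern $\pi$ and a noise level $\nu>0$.*

1. *For every causal $K$, every dimension $d$ and all neighboring rules, the view $\mathcal O$ is $(\operatorname{sens}_\pi(K)/\nu)$-GDP. In particular, it is $(s_\pi/\nu)$-GDP.*
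2. *For every $0\le\mu<s_\pi/\nu$, there are a dimension $d$ and neighboring rules with $G'=0$ for which $\mathcal O$ is not $\mu$-GDP.*
3. *If $s_\pi\le\nu$, then already in dimension $|\pi|$ there are smooth neighboring rules with $G'=0$ whose views have Kullback–Leibler divergence at least $\frac12\big(s_\pi/(4\nu)\big)^2$.*

Parts 1 and 2 show that $s_\pi/\nu$ is the best dimension-free guarantee, for every workload and every noise level. Part 2 uses rare events in high dimension. Part 3 shows that the same conclusion holds on average and in low dimension, up to a factor of 4.

**Corollary 6.** *(a) If $V_i\subseteq\mathcal R$ for all $i$, then $s_\pi=\operatorname{sens}_\pi(B^\dagger BC)$. (b) If $\pi=\{i\}$, then $s_\pi=\|P_{\mathcal R+V_i}Ce_i\|$.*

*Proof.* (a) For $v\in V_i\subseteq\mathcal R$ we have $\langle v,P_{\mathcal R}Ce_i\rangle=\langle v,Ce_i\rangle=0$, so $P_{\mathcal R}C=B^\dagger BC$ is causal. It is optimal because $BK=A$ implies $P_{\mathcal R}K=P_{\mathcal R}C$. (b) The admissible columns form the set $Ce_i+(\ker B\cap V_i^\perp)$, and $(\ker B\cap V_i^\perp)^\perp=\mathcal R+V_i$. ∎

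To recover (2), let $V_i$ be spanned by the rows of $B$ released before gradient $i$ is chosen. The echelon hypothesis gives $Ce_i\perp V_i$, and part 1 applies with $K=B^\dagger BC$. Its proof needs only a pathwise bound on $\|KH\|_F$, so the pattern $\pi\in\Pi$ may itself be chosen adaptively.

**Remark 7** (Computation). By semidefinite duality applied to (1),
$$s_\pi^2=\min\Big\{\sum_{i\in\pi}y_i:\ BK=A,\ \ P_{V_i}Ke_i=0\ \forall i,\ \begin{pmatrix}\operatorname{Diag}(y)&K_\pi^\top\\K_\pi&I\end{pmatrix}\succeq0\Big\}.$$
This is a single semidefinite program of polynomial size. Every feasible point certifies a guarantee.

## 6 Privacy Guarantees When All Gradients Read Hidden States

We now allow every gradient to depend on hidden states. We use two features of practical algorithms: gradients are clipped, and they are computed from recent states.

**Definition 8** (Finite memory). Group the rows of $X$ and $G$ into rounds $1,\dots,T$, with $C$ block lower triangular. The mechanism has *memory* $q\ge1$ and *amplitude* $\rho$ if the following conditions hold.

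1. There is an invertible block lower-triangular matrix $D$, with $D_{t,t'}=0$ for $t-t'>q$, such that the view is a subset of the rows of the state $x=D^{-1}X$. The other rows are called hidden.
2. The blocks $G_t$ and $G'_t$ are measurable functions of $x_{<t}$, and $G(x)-G'(x)\in\mathcal H_\pi$ for all $x$.
3. For $F\in\{CG,CG'\}$ we have $\|F_t(x)\|_F\le\rho$, and $F_t$ depends on hidden rows only through rounds $t-q,\dots,t-1$.

Here $V_i$ is spanned by the coordinates of all rounds before that of row $i$. A factorization is then causal exactly when $K$ is block lower triangular.

For example, the messages of MF-D-SGD (Bellet et al., 2025) satisfy $x_t=W_tx_{t-1}+G_t+(C^{-1}Z)_t$. Let $D_0$ be the block bidiagonal matrix with $(D_0x)_t=x_t-W_tx_{t-1}$. If $C$ is invertible and has $q$ block bands, then $D=CD_0$ gives memory $q$, for any set of observed messages. Clipping bounds the amplitude.

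**Theorem 9.** *Consider a mechanism with memory $q$ and amplitude $\rho$. Let $\beta$ be the largest operator norm of a block column of $D$. For any causal $K$, set $S=D^{-1}(C-K)$. Then, in every dimension, the view is $\mu$-GDP with*
$$\mu=\frac{\operatorname{sens}_\pi(K)}{\nu}+12\sqrt{q(q+1)}\;\beta\rho\,\frac{\operatorname{sens}_\pi(S)}{\nu^2}.\tag{4}$$

The proof is in Appendix B. The matrix $S$ describes how far the hidden state is displaced while noise absorbs the record's contribution. Taking $K=C$ gives $S=0$ and the guarantee for an attacker who sees everything. The bound is convex in $K$, so it can be optimized.

Direct coupling of the two runs is difficult here, since discontinuous gradients can disagree after an arbitrarily small displacement. We instead average the score over one hidden round at a time. The resulting correction cannot be removed.

**Proposition 10.** *For all $T\ge2$ and $1\le r\le\nu$, there is a mechanism with $q=d=1$ and $s_\pi=0$ for which (4) gives $\mu\le24r\sqrt T/\nu^2$, while every valid parameter satisfies $\mu\ge0.48\,r\sqrt{T-1}/\nu^2$.*

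## 7 Accounting for PNDP with Arbitrary Clipped Losses

Consider (3) on $n\ge2$ nodes, with $W$ symmetric, stochastic and irreducible. Let $\Gamma_v$ consist of $v$ and its neighbors, and put $\deg=\max_v|\Gamma_v|$. The attacker sees the messages of a nonempty set $O$ of nodes. For a curious coalition, $O$ is the union of its sets $\Gamma_a$, since these messages and the coalition's data determine its own gradients and noise.

The record belongs to a node $u$ and participates at most $k$ times. Each row of $G$ and $G'$ has norm at most $\rho_0$, where $\rho_0\ge1$. We distinguish two classes of rules.

- For *Markov* rules, $G_t$ and $G'_t$ are measurable functions of $x_{t-1}$ and the earlier view. We set $\Lambda=\sqrt n$.
- For *local* rules, row $v$ depends only on the rows of $x_{t-1}$ in $\Gamma_v$. We set $\Lambda=\min(\sqrt n,\deg^{3/2})$.

DP-D-SGD with any clipped loss and a fixed batch schedule has local rules.

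Let $\lambda_O<1$ be the operator norm of $W$ restricted to the nodes outside $O$, and let $\gamma=1-\max(\lambda_2(W),0)$. For $\kappa\in(0,1]$, run a $W$-random walk from $u$. At each visit, including the first, it stops surely if it is in $O$, and with probability $\kappa$ otherwise. Let $\omega_{u,\kappa}\in\mathbb R^n$ be the law of its final position.

**Theorem 11.** *Let $\mu_u$ be the smallest GDP parameter valid for all rules of the chosen class, in all dimensions.*

1. *For Markov rules,*
$$\frac{s_\pi}{\nu}\le\mu_u\le\frac{s_\pi}{\nu}+\frac{48\Lambda\rho_0\sqrt k}{(1-\lambda_O)\nu^2}.$$
*The upper bound also holds for local rules.*
2. *For both classes and every $\kappa\in(0,1]$,*
$$\mu_u\le\frac{\sqrt k}{\nu}\,\|\omega_{u,\kappa}\|_2\Big(1+\frac{24\Lambda\rho_0}{\kappa\nu}\Big).$$
3. *For both classes,*
$$\frac1n\sum_u\mu_u^2\le\frac{k}{\nu^2}\cdot\frac{8}{\gamma^2}\Big(\frac{|O|+1}{n}+\frac{576\Lambda^2\rho_0^2}{\nu^2}\Big).$$

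The proof is in Appendix C. On a fixed graph with fixed $\rho_0$ and the usual scaling $\nu\asymp\sqrt k$, the two sides of part 1 differ by $O(k^{-1/2})$, whatever the horizon $T$.

For one curious node on a bounded-degree expander, part 3 multiplies the LDP value $k/\nu^2$ by $O(1/n+\rho_0^2/\nu^2)$. Once $\nu\gtrsim\rho_0\sqrt n$, the average is $O(k/(n\nu^2))$. This is the rate of a trusted aggregator that releases only the sum of the $n$ noisy gradients.

## 8 Conclusion

When the protected gradient can read hidden states, the privacy of a linear mechanism is determined exactly by the causal factorizations of its workload. For clipped algorithms with finite memory, the same bound holds up to a second-order term when all gradients read hidden states.

Two limitations remain. The correction in Theorem 9 is small only when the noise is large compared with the full mini-batch gradient, and we have not optimized its constant. Also, for repeated participation our converse uses rules that read more than the current local model, so the exact first-order constant for local rules remains open.

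## A Proof of Theorem 5

Dividing $X$, $A$, $C$ and $K$ by $\nu$, we may assume $\nu=1$. We write $\mathbb P$ and $\mathbb P'$ for the laws under $G$ and $G'$.

### A.1 Upper bound

The following lemma is a form of fully adaptive Gaussian composition (Smith and Thakurta, 2022; Koskela et al., 2023).

**Lemma 12.** *Let $z_1,\dots,z_p$ be independent standard Gaussian vectors, and let $\zeta\sim\mathcal N(0,1)$ be independent of them. Let $u_j$ be a measurable function of $z_{<j}$, with $\sum_j\|u_j\|^2\le s^2$. Then*
$$Y:=\sum_j\langle u_j,z_j\rangle+\Big(s^2-\sum_j\|u_j\|^2\Big)^{1/2}\zeta\ \sim\ \mathcal N(0,s^2).$$

*Proof.* Integrating out $\zeta,z_p,\dots,z_1$ in this order gives $\mathbb E\,e^{\lambda Y-\lambda^2s^2/2}=1$ for all $\lambda$. ∎

**Both runs use the same map.** We have
$$P_{V_i}X=P_{V_i}\Big(Z+\sum_{j<i}Ce_jG_j\Big).$$
By induction on $i$, each run has a unique solution for every $Z$, and its $i$-th gradient is a measurable function of $P_{V_i}Z$. The same is true of the value of $h_i$. Let $\mathcal M'(Z)$ be the view produced by $G'$ from the noise $Z$.

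In the run of $G$, stack the values of $h_i$ into $H$ and set $\tilde X=X+(K-C)H$. Since $B(K-C)=0$, the matrices $X$ and $\tilde X$ have the same projection on $\mathcal R$. They therefore give the same view and the same values of all $g_i$. Hence
$$\tilde X=Cg(\tilde X)+(Z+KH).$$
By uniqueness, the view under $G$ is $\mathcal M'(Z+KH)$. It suffices to compare $Z+KH$ with $Z$.

**The shift is predictable.** Choose an orthonormal basis of $\mathbb R^m$ whose first $\dim V_i$ vectors span $V_i$, for every $i$. In this basis, $K_{ji}\ne0$ implies $j>\dim V_i$. So row $j$ of $KH$ is a function of the first $j-1$ rows of $Z$. Inverting row by row, it is also a function $u_j$ of the first $j-1$ rows of $Z+KH$.

With $s=\operatorname{sens}_\pi(K)$, we have $\sum_j\|u_j\|^2\le s^2$ everywhere. The density of $Z+KH$ relative to $Z$ is
$$\exp\Big(\sum_j\langle u_j,z_j\rangle-\tfrac12\sum_j\|u_j\|^2\Big)=\mathbb E\big[e^{Y-s^2/2}\mid z\big].$$
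Among events of Gaussian probability $p$, the quantity $\mathbb E[\mathbf 1_Ee^{Y-s^2/2}]$ is largest on an upper level set of $Y$. By Lemma 12, its value there is $\Phi(\Phi^{-1}(p)+s)$. This proves part 1.

### A.2 Structure of an optimal factorization

Keep only the columns in $\pi$, relabeled $1,\dots,k$ in order. Put $s=s_\pi$, and assume $s>0$, since otherwise parts 2 and 3 are trivial.

**Lemma 13.** *There are a lower-triangular $L\in\mathbb R^{k\times k}$ with rows of norm at most $1$, and vectors $r_l=u_l+v_l$ for $l=1,\dots,k$, such that*
$$r_l\in\mathcal R,\quad v_l\in V_l,\quad u_l\perp V_l,\quad\langle r_l,CLe_l\rangle=\|u_l\|^2,\quad\sum_l\|u_l\|^2=s^2 .$$

*Proof.* The function $\operatorname{tr}(KMK^\top)$ is continuous and convex in $K$ on the affine set of causal factorizations. It is linear in $M$ on the compact convex set in (1). By the minimax theorem (Sion, 1958), the infimum in $K$ and the maximum in $M$ can be exchanged. The minimum defining $s$ is attained because $\operatorname{sens}_\pi(K)\ge\|K\|_F$. So there is a saddle point $(K,M)$ with value $s^2$.

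Column $i$ of $K$ can be perturbed freely in $\ker B\cap V_i^\perp$. First-order optimality therefore gives
$$KMe_i\in\mathcal R+V_i.\tag{5}$$
Take a Cholesky factorization $M=LL^\top$ in which column $l$ is zero whenever $L_{ll}=0$. Set
$$u_l=KLe_l=\sum_{i\ge l}L_{il}Ke_i.$$
Then $\sum_l\|u_l\|^2=s^2$, and $u_l\perp V_l$ by causality and nesting.

Condition (5) reads $\sum_{l\le i}L_{il}u_l\in\mathcal R+V_i$. By induction, $u_i\in\mathcal R+V_i$: if $L_{ii}\ne0$ we solve for $u_i$, and otherwise $u_i=0$. So we can write $u_l=r_l-v_l$ with $r_l\in\mathcal R$ and $v_l\in V_l$. Finally, the columns of $C-K$ are orthogonal to $\mathcal R$, which gives $\langle r_l,CLe_l\rangle=\langle r_l,u_l\rangle=\|u_l\|^2$. ∎

### A.3 Lower bounds

Discard the indices $l$ with $u_l=0$. Give each remaining $l$ its own block of model coordinates. Write $X^j,Z^j\in\mathbb R^m$ for the $j$-th columns of $X,Z$.

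Let $a_l\in\mathbb R^d$ have norm at most 1 and be supported on block $l$. We require it to depend only on the numbers $\langle v_l,X^j\rangle$ for $j$ in that block. Define
$$g_i=0,\qquad h_i=\sum_{l\le i}L_{il}a_l.$$
These are neighboring rules, since $v_l\in V_i$ for $l\le i$ and $\|h_i\|^2\le\sum_lL_{il}^2\le1$.

For $j$ in block $l$, we have $X^j=Z^j+a_{l,j}CLe_l$ and $CLe_l\perp V_l$. Therefore, under $\mathbb P$,
$$\langle v_l,X^j\rangle=\langle v_l,Z^j\rangle,\qquad\langle r_l,X^j\rangle=\langle v_l,Z^j\rangle+\langle u_l,Z^j\rangle+a_{l,j}\|u_l\|^2.\tag{6}$$
Under $\mathbb P'$ the last term is absent. The attacker can compute $\langle r_l,X^j\rangle$ because $r_l\in\mathcal R$. The families $(\langle v_l,Z^j\rangle)_j$ and $(\langle u_l,Z^j\rangle)_j$ are independent, and different blocks are independent under both laws.

**Proof of part 2.** For large $\lambda$, let block $l$ have size $d_l=\lceil e^{\lambda^2\|v_l\|^2/2}\rceil$. Let $a_l$ be the basis vector of the first coordinate in the block that maximizes $\langle v_l,X^j\rangle$. Put
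$$E_l=\Big\{\max_{j\in\text{block }l}\langle r_l,X^j\rangle\ge\lambda\|r_l\|^2\Big\},\qquad E=\bigcap_lE_l .$$
A union bound and $\Phi(-t)\le\frac12e^{-t^2/2}$ give
$$\mathbb P'(E_l)\le\tfrac12d_le^{-\lambda^2\|r_l\|^2/2}\le e^{-\lambda^2\|u_l\|^2/2}.$$
Hence $\mathbb P'(E)\le e^{-\lambda^2s^2/2}$, and $\Phi^{-1}(\mathbb P'(E))\le-\lambda s+o(1)$ as $\lambda\to\infty$.

Under $\mathbb P$, (6) shows that $E_l$ holds if the selected coordinate satisfies $\langle v_l,Z^j\rangle\ge\lambda\|v_l\|^2$ and $\langle u_l,Z^j\rangle\ge(\lambda-1)\|u_l\|^2$. By independence,
$$\mathbb P(E_l)\ge\big(1-e^{-d_l\Phi(-\lambda\|v_l\|)}\big)\,\Phi\big(-(\lambda-1)\|u_l\|\big).$$
For $t\ge0$ we have $\log\Phi(-t)\ge-t^2/2-O(\log(2+t))$. The first factor is therefore at least $\lambda^{-O(1)}$, and
$$\log\mathbb P(E)\ge-\lambda^2s^2/2+\lambda s^2-O(\log\lambda).$$
If the view were $\mu$-GDP, we would have
$$\log\mathbb P(E)\le\log\Phi(-\lambda s+\mu+o(1))\le-\lambda^2s^2/2+\lambda s\mu+o(\lambda).$$
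For $\mu<s$, the two bounds contradict each other once $\lambda$ is large.

**Proof of part 3.** Use one coordinate per block, and drop the block index. Put $\epsilon=\|u\|\le1$ and $\alpha=\langle v,X\rangle/\epsilon$, and choose $a=\cos\alpha$. The statistic $\sin(\langle r,X\rangle/\epsilon)$ has mean zero under $\mathbb P'$. By (6) and the symmetry of $\alpha$, its mean under $\mathbb P$ is
$$e^{-1/2}\,\mathbb E\sin(\alpha+\epsilon\cos\alpha)=e^{-1/2}\,\mathbb E[\cos\alpha\,\sin(\epsilon\cos\alpha)]\ge e^{-1/2}\sin(1)\,\epsilon\,\mathbb E\cos^2\alpha\ge\epsilon/4 .$$
We used $y\sin(\epsilon y)\ge\sin(1)\epsilon y^2$ for $|y|\le1$, and $\mathbb E\cos^2\alpha\ge1/2$ for a centered Gaussian $\alpha$. By Pinsker's inequality, this statistic contributes divergence at least $\epsilon^2/32$. Summing over the independent blocks gives $s^2/32$. ∎

## B Proofs of Theorem 9 and Proposition 10

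Call $R$ *$\sigma$-subgaussian* if $\mathbb Ee^{\lambda R}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $\mathcal I(p)=\varphi(\Phi^{-1}(p))$.

### B.1 Two lemmas

**Lemma 14.** *If $R$ is $\sigma$-subgaussian and $E$ has probability $p\in(0,1)$, then $|\mathbb E[\mathbf 1_ER]|\le2\sigma\mathcal I(p)$.*

*Proof.* Since $R$ is centered, we may assume $p\le1/2$. Jensen's inequality gives $\lambda\mathbb E[R\mid E]\le\log(1/p)+\lambda^2\sigma^2/2$ for all $\lambda$. Hence $|\mathbb E[\mathbf 1_ER]|\le\sigma p\sqrt{2\log(1/p)}$. Write $p=\Phi(-t)$ and $y=\mathcal I(p)/p$, so that $y\ge t\ge0$. Then
$$2\log(1/p)\le t^2+\log(7y^2)\le(1+7/e)y^2\le4y^2.\qquad∎$$

The next lemma says that if a Gaussian variable is independent of an observation, then after a small change of measure it is still hard to predict from that observation.

**Lemma 15.** *Let $\mathbb P,\mathbb Q$ be laws on a Euclidean space with $d\mathbb P/d\mathbb Q=e^\psi$, and let $\mathcal G$ be a sub-$\sigma$-field. Suppose that, for some $b>0$:*

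- *under $\mathbb P$, $\xi$ is standard normal, and $|\psi-\psi_0|\le b^2/2$ for a $b$-subgaussian $\psi_0$;*
- *under $\mathbb Q$, $\xi^0$ is standard normal and independent of $\mathcal G$;*
- *$|\xi-\xi^0|\le b$.*

*Then $R=\mathbb E_{\mathbb P}[\xi\mid\mathcal G]$ is $6b$-subgaussian under $\mathbb P$.*

*Proof.* All expectations are under $\mathbb P$. By Jensen's inequality $R$ is 1-subgaussian, so we may assume $b\le1/6$. We use the Orlicz norm
$$\|Y\|_*=\inf\{a>0:\mathbb Ee^{Y^2/a^2}\le2\}.$$
If $|Y|\le c$, then $\|Y\|_*\le c/\sqrt{\log2}\le1.202c$. For an independent standard normal $\zeta$ and $a^2>2b^2$,
$$\mathbb Ee^{\psi_0^2/a^2}=\mathbb Ee^{\sqrt2\zeta\psi_0/a}\le(1-2b^2/a^2)^{-1/2}.$$
So $\|\psi_0\|_*\le\sqrt{8/3}\,b$, and $\|\psi\|_*\le1.633b+0.601b^2\le a:=1.75b<1$.

Let $\mathcal K$ be the divergence of $\mathbb P(\cdot\mid\mathcal G)$ from $\mathbb Q(\cdot\mid\mathcal G)$. Let $\psi'$ be a conditionally independent copy of $\psi$ given $\mathcal G$. The conditional density ratio is $e^\psi\,\mathbb E[e^{-\psi}\mid\mathcal G]$. Using Jensen's inequality, symmetry, and $\cosh(y-y')\le e^{y^2+y'^2}$, we get
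$$e^{\mathcal K}=\mathbb E\big[e^{\mathbb E[\psi\mid\mathcal G]-\psi}\mid\mathcal G\big]\le\mathbb E[\cosh(\psi'-\psi)\mid\mathcal G]\le\big(\mathbb E[e^{\psi^2}\mid\mathcal G]\big)^2 .$$
Put $R^0=\mathbb E[\xi^0\mid\mathcal G]$. The variational formula for the divergence gives $\lambda R^0\le\mathcal K+\lambda^2/2$ for all $\lambda$, that is, $(R^0)^2\le2\mathcal K$. Thus
$$e^{(R^0)^2/4}\le\mathbb E[e^{\psi^2}\mid\mathcal G].$$
Raising this to the power $1/a^2\ge1$ and applying Jensen's inequality gives $\|R^0\|_*\le2a$. Hence $\|R\|_*\le3.5b+1.202b\le4.8b$.

Finally, let $Y=R/(4.8b)$, which is centered. We use $e^y\le1+y+\frac12y^2e^{|y|}$, $|\lambda Y|\le(\lambda^2+Y^2)/2$, and $ye^{y/2}\le e^y-1$ for $y\ge0$. They give
$$\mathbb Ee^{\lambda Y}\le1+\tfrac{\lambda^2}2e^{\lambda^2/2}\,\mathbb E[Y^2e^{Y^2/2}]\le1+\tfrac{\lambda^2}2e^{\lambda^2/2}\le e^{3\lambda^2/4}.$$
The claim follows from $\frac32\cdot4.8^2\le36$. ∎

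### B.2 Proof of Theorem 9

Dividing $X$, $x$, $A$, $C$, $K$, $S$ and $\rho$ by $\nu$, we may assume $\nu=1$. Let $\mathcal F_t=\sigma(x_{\le t})$ and $H(x)=G(x)-G'(x)$.

**Interpolation.** For $\tau\in[0,1]$, put $F=(1-\tau)CG'+\tau CG$. This drift satisfies condition 3 of Definition 8. Let $\mathbb P_\tau$ be the law of $x$ under which
$$z:=Dx-F(x)$$
is standard Gaussian. Under this law, $z_t$ is independent of $\mathcal F_{t-1}$. The density of $x$ is $e^{-\|z\|_F^2/2}$ times a constant that does not depend on $\tau$.

Fix an event $E$ determined by the view, and let $p(\tau)=\mathbb P_\tau(E)$. The laws $\mathbb P_\tau$ are equivalent, so we may assume $0<p(\tau)<1$. Since the drifts are bounded, we can differentiate under the integral:
$$p'(\tau)=\mathbb E_\tau[\mathbf 1_E\langle CH,z\rangle]=\mathbb E_\tau[\mathbf 1_E\langle KH,z\rangle]+\mathbb E_\tau[\mathbf 1_E\langle D\delta,z\rangle],\qquad\delta:=SH.\tag{7}$$
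The matrices $K$ and $S$ are block lower triangular, so $(KH)_t$ and $\delta_t$ are $\mathcal F_{t-1}$-measurable. The observed rows of $\delta$ equal $B(C-K)H=0$.

**The first term.** By Lemma 12, this term equals $\mathbb E[\mathbf 1_EY]$ for some $Y\sim\mathcal N(0,\operatorname{sens}_\pi(K)^2)$. Comparing $E$ with level sets of $Y$ bounds its absolute value by $\operatorname{sens}_\pi(K)\,\mathcal I(p)$.

**Averaging over hidden rows.** Let $J$ be a set of hidden rows of round $t$, and let $\mathcal G_J$ be generated by all rows of $x$ outside $J$. Let $J^+$ be a set of rows in rounds $t+1,\dots,t+q$ that contains every row of $F$ depending on $x_J$. Suppose $\|F_{J^+}\|_F\le b$ everywhere. Define
$$w_J=D_{\cdot,J}\,\delta_J,\qquad R_J=\mathbb E_\tau[\langle w_J,z\rangle\mid\mathcal G_J].$$
Since $E\in\mathcal G_J$, we have $\mathbb E_\tau[\mathbf 1_E\langle w_J,z\rangle]=\mathbb E_\tau[\mathbf 1_ER_J]$. We claim that
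$$\mathbb E_\tau[e^{\lambda R_J}\mid\mathcal F_{t-1}]\le\exp\big(18\lambda^2b^2\|w_J\|_F^2\big).\tag{8}$$

To prove this, condition on $\mathcal F_{t-1}\subseteq\mathcal G_J$. This fixes $w_J$, which we may assume nonzero. Let $F^+$ equal $F$ on $J^+$ and zero elsewhere. Let $\mathbb Q$ be the law with drift $F-F^+$, whose noise is $z^0=z+F^+$. Then
$$\psi=\log\frac{d\mathbb P_\tau}{d\mathbb Q}=\langle F^+,z\rangle+\tfrac12\|F^+\|_F^2 .$$
Under $\mathbb P_\tau$, the variable $\langle F^+,z\rangle$ is $b$-subgaussian, by Lemma 12 and Jensen's inequality.

The drift $F-F^+$ does not depend on $x_J$. So $z^0$ equals $D_{\cdot,J}x_J$ plus a $\mathcal G_J$-measurable matrix. Under $\mathbb Q(\cdot\mid\mathcal G_J)$, the density of $x_J$ is proportional to $e^{-\|z^0\|_F^2/2}$. The projection of $z^0$ on the column space of $D_{\cdot,J}$ is therefore standard Gaussian under this conditional law.

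It follows that $\xi^0=\langle w_J,z^0\rangle/\|w_J\|_F$ is standard normal and independent of $\mathcal G_J$ under $\mathbb Q$. The variable $\xi=\langle w_J,z\rangle/\|w_J\|_F$ is standard normal under $\mathbb P_\tau$, because $w_J$ is supported on rounds $t$ and later. Also $|\xi-\xi^0|\le b$. Lemma 15 now gives (8).

**Summing over rounds.** Take for $J$ all hidden rows of round $t$, and write $w_t,R_t$ for the corresponding quantities. We can take $b=\sqrt q\,\rho$. Moreover,
$$D\delta=\sum_tw_t,\qquad\sum_t\|w_t\|_F^2\le\beta^2\operatorname{sens}_\pi(S)^2.$$
Only $z_t,\dots,z_{t+q}$ depend on $x_J$, and $w_t$ is supported on these rounds. Hence $R_t$ is $\mathcal F_{t+q}$-measurable.

For each residue class $\mathcal T$ modulo $q+1$, successive conditioning with (8) gives
$$\mathbb E_\tau\exp\sum_{t\in\mathcal T}\big(\lambda R_t-18\lambda^2b^2\|w_t\|_F^2\big)\le1.$$
Apply this with $(q+1)\lambda$ in place of $\lambda$, and combine the $q+1$ classes by Hölder's inequality:
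$$\mathbb E_\tau\exp\sum_t\big(\lambda R_t-18(q+1)\lambda^2b^2\|w_t\|_F^2\big)\le1.$$
So $\sum_tR_t$ is subgaussian with parameter $6\sqrt{q(q+1)}\,\beta\rho\operatorname{sens}_\pi(S)$.

**Integration.** By (7) and Lemma 14, $|p'(\tau)|\le\mu\,\mathcal I(p(\tau))$, with $\mu$ as in (4). Equivalently, $|\frac{d}{d\tau}\Phi^{-1}(p(\tau))|\le\mu$. Integrating over $[0,1]$ completes the proof. ∎

### B.3 Proof of Proposition 10

Take $C=D=I$, with one hidden row $x_t$ and one observed row $y_t$ per round. The hidden gradient is $1$ with the record and $0$ without it. In both cases, the observed gradient is $r\operatorname{sign}(x_{t-1})$ for $t\ge2$, and $0$ for $t=1$.

The factorization $K=P_{\mathcal R}$ is causal, with $\operatorname{sens}_\pi(K)=0$ and $\operatorname{sens}_\pi(S)=\sqrt T$. We have $\beta=1$ and $\rho\le\sqrt2r$, which gives the upper bound.

Under either law, $y_2,\dots,y_T$ are independent. Without the record, each is $\sqrt{r^2+\nu^2}$-subgaussian. With the record, each has mean $r(2\Phi(1/\nu)-1)\ge0.68r/\nu$, by concavity of $\Phi$ on $[0,1]$. The variational formula for the divergence then gives
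$$\frac{\mu^2}2\ge(T-1)\frac{(0.68r/\nu)^2}{2(r^2+\nu^2)}\ge(T-1)\frac{0.68^2r^2}{4\nu^4}.\qquad∎$$

## C Proof of Theorem 11

Here $C=I$ and $(Dx)_t=x_t-Wx_{t-1}$. We first show that, for every causal $K$,
$$\mu_u\le\frac{\operatorname{sens}_\pi(K)}\nu+24\Lambda\rho_0\frac{\operatorname{sens}_\pi(S)}{\nu^2}.\tag{9}$$
For $\Lambda=\sqrt n$, this is Theorem 9 with $q=1$, $\beta\le\sqrt2$ and $\rho=\sqrt n\rho_0$.

**Local rules.** Normalize $\nu=1$. In Appendix B.2, apply (8) to each single hidden row $J=\{(t,v)\}$. We can take $J^+=\{t+1\}\times\Gamma_v$ (empty for $t=T$) and $b^2=\deg\cdot\rho_0^2$. Since $\|w_J\|_F^2\le2\|\delta_{t,v}\|^2$,
$$\mathbb E_\tau[e^{\lambda R_{t,v}}\mid\mathcal F_{t-1}]\le\exp\big(36\lambda^2\deg\cdot\rho_0^2\|\delta_{t,v}\|^2\big).$$

The only rows of $z$ that involve $x_{t,v}$ are $z_{t,v}$ and $z_{t+1,v'}$ for $v'\in\Gamma_v$. So $R_{t,v}$ is a function of $x_{t-1}$, the rows of $x_t$ within distance two of $v$, and the rows of $x_{t+1}$ in $\Gamma_v$. Given $\mathcal F_{t-1}$, it is therefore a function of the independent pairs $(z_{t,v'},z_{t+1,v'})$ with $v'$ within distance two of $v$. Each pair is used by at most $\deg^2$ of the variables $R_{t,v}$.

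We use Finner's (1992) inequality: if $f_v\ge0$ are functions of independent variables, and each variable is used by at most $\ell$ of them, then $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^\ell)^{1/\ell}$. With $\ell=\deg^2$, it gives
$$\mathbb E_\tau\big[e^{\lambda\sum_vR_{t,v}}\mid\mathcal F_{t-1}\big]\le\exp\big(36\lambda^2\deg^3\rho_0^2\|\delta_t\|_F^2\big).$$
Summing over even and odd rounds as before, $\sum_{t,v}R_{t,v}$ is subgaussian with parameter $12\deg^{3/2}\rho_0\operatorname{sens}_\pi(S)$. Lemma 14 and integration in $\tau$ give (9).

**Part 1.** Let $K$ attain $s_\pi$, so that $\operatorname{sens}_\pi(K)\le\operatorname{sens}_\pi(I)\le\sqrt k$. For $H\in\mathcal H_\pi$, the displacement $\delta=SH$ vanishes on $O$. On the complement $U$ of $O$, it satisfies
$$\delta_{t,U}=W_{UU}\delta_{t-1,U}+((I-K)H)_{t,U}.$$
By the Perron–Frobenius theorem and symmetry, $\lambda_O=\|W_{UU}\|<1$. Young's convolution inequality gives $\|\delta\|_F\le2\sqrt k/(1-\lambda_O)$. Substituting into (9) proves the upper bound.

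For the lower bound, fix $\mu<s_\pi/\nu$, and take the rule and the event $E$ from the proof of Theorem 5, part 2. There $G'=0$, and each $G_t$ takes values in a finite set of matrices with at most one nonzero row, of norm at most $1\le\rho_0$.

Maximizing $\mathbb P(E)$ over rules with values in these sets is a finite-horizon Markov decision problem. Its state is $x_{t-1}$ together with the earlier view. The action sets are finite, so backward induction yields a measurable Markov rule for which $\mathbb P(E)$ is at least as large. Since $\mathbb P'(E)$ is unchanged, this rule also violates $\mu$-GDP.

**Part 2.** Let $Q$ be the diagonal matrix with entries $0$ on $O$ and $1-\kappa$ on $U$. Define a block lower-triangular $K$ by $\delta_0=0$ and
$$y_t=W\delta_{t-1}+H_t,\qquad\delta_t=Qy_t,\qquad(KH)_t=(I-Q)y_t .$$
Then $D\delta=H-KH$ and $\delta$ vanishes on $O$. So $K$ is causal and $\delta=SH$.

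Suppose that $H_t$ has the single nonzero row $h_t$, at node $u$. Then
$$(KH)_t=\sum_{j=0}^{t-1}(I-Q)(WQ)^je_u\,h_{t-j}.$$
The vectors $(I-Q)(WQ)^je_u$ are nonnegative, and their sum over all $j\ge0$ is $\omega_{u,\kappa}$. Young's inequality at each node gives $\operatorname{sens}_\pi(K)\le\sqrt k\,\|\omega_{u,\kappa}\|_2$. Since $0\le Q\le(I-Q)/\kappa$ entrywise, we also have $\operatorname{sens}_\pi(S)\le\operatorname{sens}_\pi(K)/\kappa$. The claim follows from (9).

**Part 3.** Put $\kappa=\max(\gamma/\sqrt n,\ 24\Lambda\rho_0/\nu)$. If $\kappa>1$, the claim follows from $\mu_u^2\le k/\nu^2$, which is (9) with $K=I$. Otherwise, part 2 gives $\mu_u^2\le4k\|\omega_{u,\kappa}\|_2^2/\nu^2$.

Let $\Omega=\sum_{j\ge0}(1-\kappa)^jW^j$. This matrix is symmetric, with eigenvalue $1/\kappa$ on the constant vector and all other eigenvalues in $(0,1/\gamma]$. Hence, for every node $v$,
$$\|\Omega e_v\|^2\le\frac1{n\kappa^2}+\frac1{\gamma^2}\le\frac2{\gamma^2}.$$
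Since $WQ\le(1-\kappa)W$ entrywise, we have $\omega_{u,\kappa}(v)\le\kappa\Omega_{vu}$ for $v\in U$ and $\omega_{u,\kappa}(v)\le\Omega_{vu}$ for $v\in O$. Therefore
$$\frac1n\sum_u\|\omega_{u,\kappa}\|_2^2\le\frac2{\gamma^2}\Big(\kappa^2+\frac{|O|}n\Big).$$
The bound $\kappa^2\le1/n+576\Lambda^2\rho_0^2/\nu^2$ completes the proof. ∎
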